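# On the Decidability of Equivalence for Transformer Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers are Turing complete, which suggests that one cannot decide whether two of them define the same language model. We show otherwise for decoders built from softmax attention, rotary encodings, layer normalization and smooth gated activations, evaluated in exact arithmetic. Assuming Schanuel's conjecture, it is decidable in exponential time whether two such models with rational weights give the same next-token distribution on every prompt. Agreement up to a length computable from the architectures alone implies agreement at all lengths. Agreement on the continuations of one prompt implies agreement on every prompt and under every attention mask. The conjecture concerns only the base $e$ of the exponential: for all but countably many bases the results are unconditional. Adding one ReLU, or comparing only the most likely tokens, makes the problem undecidable.

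## 1 Introduction

Language models are often rewritten: heads are merged, layers are removed, and one network is fitted to another. A basic question is whether the result is still the same model, on prompts of every length.

Turing completeness suggests that no algorithm can tell. Building on Siegelmann & Sontag (1995), Chen et al. (2018) proved that equivalence of ReLU recurrent language models is undecidable. Pérez et al. (2019) proved that Transformers are Turing complete, and asked how far such undecidability results extend to them. The question also matters for learning, since a computable bound on the training length needed for length generalization amounts to an equivalence test (Chen et al., 2025).

Our main result is that equivalence is decidable for Transformers with smooth components. The class includes the LLaMA architecture (Touvron et al., 2023) at any depth, with or without biases, and with arbitrary rational weights. It is Turing complete under greedy decoding. For the usual exponential the result is conditional on Schanuel's conjecture, and for all but countably many other bases it is unconditional.

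The proof starts from an observation of Pérez et al. (2019): attention sees proportions rather than counts. We show that a running sum of an algebraic function of proportions telescopes only for trivial reasons. It follows that the causal mask satisfies no identities of its own, so an identity that holds on all prompts holds for all attention patterns. The latter property can be checked on patterns of polynomial size.

Sections 3 and 4 state the results and explain how they fit together. The appendix contains the remaining proofs.

**Background work.** Known undecidability results rely on hard attention, ReLUs, rounding or threshold acceptance. Sälzer et al. (2025) treat hard attention. Yang et al. (2026) show that two-layer Transformers with rounded activations have undecidable equivalence and no computable length generalization bound.

Positive results cover fixed-precision models (Sälzer et al., 2025; Yang et al., 2026), unique hard attention (Bergsträßer et al., 2025), a discretized model of rotary Transformers (arXiv:2612.47198), and length bounds for restricted models with one or two layers (Chen et al., 2025; Izzo et al., 2025). For smooth models, Tran et al. (2026) and Konda (2026) study when equal functions have equal weights. Their inputs are arbitrary real vectors, whereas ours are tokens. Turing completeness with softmax was established by Jiang et al. (2025) and Yin & Gao (2026).

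We borrow three classical ideas. Schanuel's conjecture is used for zero testing by Macintyre & Wilkie (1996) and Richardson (1997). The reduction from algebraic dependence of sums to telescoping goes back to Ostrowski and to Karr (1981). Following singularities along shifts is the method of Abramov (1971).

## 2 Preliminaries

A *Nash function* is a real-analytic semialgebraic function on a connected open semialgebraic set. We use two standard facts (Bochnak et al., 1998, Chapter 8).

- **(N1)** The zeros of a nonzero Nash function are zeros of some nonzero polynomial. The polynomial can be taken over $\mathbb Q$ if the function is defined over $\mathbb Q$.
- **(N2)** The Nash functions on a given set form a Noetherian domain. Hence descending chains of their common zero sets stabilize.

*Schanuel's conjecture* says that if $u_1,\dots,u_k\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k$. For algebraic $u_i$ this is the Lindemann–Weierstrass theorem.

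**Theorem 2.1 (Ax, 1971).** *If $u_1,\dots,u_k\in\beta\,\mathbb C[[\beta]]$, with $k\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

**Theorem 2.2 (Gabrielov, 1999, Theorem 3).** *Consider a trajectory through a nonsingular point of a polynomial vector field on $\mathbb C^J$ of degree at most $q\geq1$. A polynomial of degree at most $d$, where $d\ge J-1$, either vanishes on the trajectory or has order at most $2^{2J-1}\sum_{i=1}^J[d+(i-1)(q-1)]^{2J}$ along it at that point.*

The first-order theory of the real field is decidable. An existential sentence with $J$ variables and $s$ polynomials of degree $d$ can be decided in time $(sd)^{O(J)}$ times a polynomial in the bit length of the coefficients (Renegar, 1992).

## 3 Transformer language models

Fix a finite vocabulary $\Sigma$ and distinct positive algebraic *frequencies* $\theta_1,\dots,\theta_R$, and put $p=2R$. The case $R=0$ means that there is no positional encoding.

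We define the architecture on arbitrary attention patterns. A *graph* has finitely many nodes, a token $x_i\in\Sigma$ at each node, weights $t_{ij}\ge0$ with $\sum_jt_{ij}=1$, and edge vectors $\psi_{ij}\in\mathbb R^p$.

A *program* is a finite sequence of *registers*, each of which assigns a real number to every node. A register is obtained from earlier ones as one of the following:

1. a constant, or the indicator $e_a$ of a token $a$;
2. a sum or a product of two registers;
3. a normalization factor $(\varepsilon+g_1^2+\dots+g_k^2)^{-1/2}$, with a constant $\varepsilon>0$;
4. a logistic gate $1/(1+\exp(-\beta g))$;
5. an attention output
$$
\frac{\sum_jt_{ij}\exp(\beta s_{ij})\,v(j)}{\sum_jt_{ij}\exp(\beta s_{ij})},\qquad s_{ij}=\sum_lq_l(i)\,k_l(j)\,\chi_l(\psi_{ij}),
$$
where $q_l,k_l,v$ are registers and each $\chi_l$ is either $1$ or a coordinate function.

The real parameter $\beta$ selects the base $e^\beta$ of the exponential, so the usual architecture has $\beta=1$. The constants are the *weights*, and they are rational unless we say otherwise. An *architecture* is a program whose weights are left unspecified.

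Programs express embeddings, affine maps, residual connections, multi-head attention, LayerNorm, RMSNorm, tanh, SiLU and SwiGLU, with polynomial overhead.

A *prompt* is a nonempty word $w=x_1\cdots x_n$. A *lag function* is any map $\Psi:[0,\infty)\to\mathbb R^2$ with $\Psi(0)=(1,0)$. Together they define a graph in which, for $j\le i$,
$$
t_{ij}=1/i,\qquad\psi_{ij}=\psi_{i-j},\qquad\text{where }\psi_d=(\Psi(d\theta_1),\dots,\Psi(d\theta_R)).
$$
We write $f_\beta(w;\Psi)$ for the last register of the program $f$ at node $n$. The choice $\Psi=(\cos,\sin)$ gives causal attention with rotary encodings (Su et al., 2024), and then we write $f_\beta(w)$.

A *language model* is a program with one logit register $\ell_a$ for each token $a$. Its prediction is the softmax of the logits. Two models are *equivalent* if their predictions agree on every prompt. Agreement at a node means the vanishing of the single program
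$$
f=\sum_{a,b\in\Sigma}(\ell_a-\ell_b-\ell'_a+\ell'_b)^2.\tag{1}
$$

**Theorem 3.1.** *There is a countable set $\mathcal E\subset\mathbb R$ such that the following hold for every $\beta\notin\mathcal E$.*

*(a) Equivalence of language models is decidable in exponential time.*

*(b) From two architectures and their frequencies one can compute a number $N$ such that, for all rational weights, agreement on the prompts of length at most $N$ implies equivalence.*

*(c) If two models agree on $w_0\Sigma^*$ for some prompt $w_0$, then they agree at every node of every graph.*

*If Schanuel's conjecture holds, then $1\notin\mathcal E$.*

The algorithm and the number $N$ do not depend on $\beta$. When the algorithm answers "equivalent", the answer is correct for every $\beta$, with no conjecture. By (c), equivalent models stay equivalent when both receive the same new mask or the same new frequencies. Also, a model that has been changed on some prompt has been changed on a continuation of every prompt.

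### 3.1 From softmax to means

The first step turns one numerical equality into a family of equalities. It is the only place where Schanuel's conjecture is used.

**Lemma 3.2.** *Let $\mathcal E$ be the set of those $\beta$ for which the implication*
$$
f_\beta(w)=0\ \Longrightarrow\ f_{\beta'}(w;\Psi)=0\ \text{ for all }\beta'\in\mathbb R\text{ and all lag functions }\Psi
$$
*fails for some program, frequencies and prompt. Then $\mathcal E$ is countable. Under Schanuel's conjecture, $1\notin\mathcal E$.*

We may therefore expand around $\beta=0$, where attention is uniform. An *algebraic term* is built from instructions 1–3 and the means
$$
(M_\alpha g)(i)=\sum_jt_{ij}\,\psi_{ij}^{\alpha}\,g(j),\qquad\alpha\in\mathbb N^p,
$$
where $\psi^\alpha$ denotes a monomial. We write $M$ for $M_0$.

**Lemma 3.3.** *For every program $f$ and every $l\ge0$ there is an algebraic term $f^{[l]}$ that equals, on every graph, the coefficient of $\beta^l$ in the Taylor series of $f$ at $0$. Its construction does not depend on the values of the weights, which may be real.*

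### 3.2 Proportions and the freeness of the causal mask

The next theorem is the main step of the proof. It is unconditional.

**Theorem 3.4.** *Let $g$ be an algebraic term with real constants and let $w_0$ be a prompt. If $g(w;\Psi)=0$ for all $w\in w_0\Sigma^*$ and all lag functions $\Psi$, then $g$ vanishes at every node of every graph.*

The theorem fails in the limit of long prompts. For example, let $e$ be a token indicator and $\mu=Me$. A form of the variance update of Welford (1962) gives, at position $n$,
$$
M(2e\mu-\mu^2)-\mu^2=\frac1n\sum_{j=2}^n\frac{(e(j)-\mu(j))^2}{j-1}.\tag{2}
$$
The left side tends to zero uniformly on long prompts, although it is not zero on graphs. We must show that corrections of this kind never cancel exactly.

*Proof sketch.* An algebraic relation among nested means would make some running sum telescope. Its summand would then be a difference $B(\text{new state})-B(\text{old state})$, for an algebraic function $B$ of the length and of earlier sums.

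The summand depends only on proportions, so its singularities are invariant under scaling of the state. A nontrivial shift destroys this invariance. Hence $B$ has no singularities, and a comparison of degrees shows that it is affine.

For $\alpha\ne0$ the mean $M_\alpha$ is a convolution. We show that its values on a long window can be varied almost freely through $\Psi$, which lets us treat them as extra inputs. ∎

### 3.3 Deciding equivalence

Call a program *null* if it vanishes at every node of every graph, for every $\beta$.

**Proposition 3.5.** *From an architecture one can compute a polynomially bounded $N_0$ and an exponentially bounded $\kappa$ with the following property. For all real weights, $f$ is null if and only if $f^{[0]},\dots,f^{[\kappa]}$ vanish on all graphs with $N_0$ nodes. For rational weights, this is decidable in exponential time.*

*Proof of Theorem 3.1.* Let $\beta\notin\mathcal E$, and suppose that the program (1) vanishes on $w_0\Sigma^*$. By Lemmas 3.2 and 3.3, every $f^{[l]}$ satisfies the hypothesis of Theorem 3.4, and so vanishes on all graphs. On each graph $f$ is analytic in $\beta$ on the whole real line. Thus $f$ is null, which proves (c).

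In particular, the two models are equivalent exactly when $f$ is null. Proposition 3.5 gives (a).

For (b), let the weights range over the reals, with every $\varepsilon$ positive. Let $Z$ be the set of weights for which $f$ is null. Let $Z_N$ be the set of weights for which $f^{[0]},\dots,f^{[\kappa]}$ vanish on all prompts of length at most $N$ and for all lag functions. Theorem 3.4 and Proposition 3.5 give $\bigcap_NZ_N=Z$. Each $Z_N$ is a common zero set of Nash functions, so (N2) gives $Z_N=Z$ for some $N$.

We can write first-order definitions of both sets. For $Z$ we use Proposition 3.5. For $Z_N$ we quantify over the values of $\Psi$ at the finitely many points $d\theta_k$ with $d<N$, whose coincidences are decidable. So we can find $N$ by search. By Lemma 3.2, rational weights for which the models agree up to length $N$ lie in $Z_N=Z$. ∎

### 3.4 Differences with implemented models

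We use exact arithmetic, so we decide equality of the functions that floating-point implementations approximate. Prompts may be required to begin with a start token, by part (c), but that token must also be allowed later. Additive positional encodings and the error-function form of GELU are not covered.

**The need for a conjecture.** With a fixed one-token prompt and $\beta=1$, equality of predictions already includes the zero test for constants built from arithmetic and nested logistic functions. We know of no algorithm for that test whose termination has been proved unconditionally.

## 4 The limits of decidability

Theorem 3.1 does not come from a lack of computational power. The following is the counter-machine construction of Jiang et al. (2025), adapted to our class.

**Proposition 4.1.** *For every recursively enumerable $L\subseteq\mathbb N$ there are a language model and a set of final tokens such that greedy decoding from $a^y\#$ produces a final token if and only if $y\in L$.*

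Two small changes to the problem make it undecidable. Like Yang et al. (2026), we reduce from Hilbert's tenth problem.

**Proposition 4.2.** *For every $\beta$, equivalence is undecidable if one register of the form $\max(0,g)$ is allowed. Without such a register, it is undecidable whether two models make the same greedy choice on every prompt.*

## 5 Final Remarks and Future Work

For equivalence, the answer to the question of Pérez et al. (2019) depends on the activation function. The problem is undecidable with a ReLU. With smooth gates it is decidable for all but countably many bases, and for base $e$ under Schanuel's conjecture.

Our bound $N$ is computable, but the proof gives no estimate of its growth. We also leave open the exact complexity of equivalence, and the case of a start token that can never recur. Such a token makes $1/n$ available to the model, and the scaling argument no longer applies.

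## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Choose a basis $(\vartheta_k)$ of the additive group generated by the frequencies, and let $\omega_k=\exp(\mathrm i\vartheta_k)$. By Lindemann–Weierstrass, the $\omega_k$ are algebraically independent.

The evaluation of $f$ on $w$ calls the exponential on arguments $\beta u_1,\dots,\beta u_K$, in this order. Each $u_l$ has the form
$$
u_l=u_{l,0}+\sum_\lambda\langle u_{l,\lambda},\Psi(\lambda)\rangle,
$$
where $\lambda$ ranges over distinct positive numbers $d\theta_k$. The coefficients $u_{l,0}$ and $u_{l,\lambda}$ are polynomials in earlier register values. The function $\Psi$ occurs nowhere else.

Fix $\beta$ and $\Psi=(\cos,\sin)$. Suppose that there are a set $B\subseteq\{1,\dots,K\}$ and rationals $c_{lb}$ such that

- (i) $u_l=\sum_{b\in B,\,b\le l}c_{lb}u_b$ for all $l$, this being the trivial relation when $l\in B$;
- (ii) the numbers $y_b^*=\exp(\beta u_b)$ for $b\in B$, together with the $\omega_k$, are algebraically independent over $\mathbb Q$.

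We first show that these conditions give the implication in the lemma.

For $y\in(0,\infty)^B$, repeat the evaluation with the $l$-th exponential replaced by $\prod_by_b^{c_{lb}}$. All denominators and radicands stay positive. So the register values and the coefficients of the $u_l$ become Nash functions of $y$, defined over $\mathbb Q$ and independent of $\Psi$. At $y^*$ they take their true values, which are algebraic over $\mathbb Q(y^*)$.

The numbers $e^{\pm\mathrm i\lambda}$ are distinct nontrivial Laurent monomials in $\omega$. By (ii), the numbers $1,\cos\lambda,\sin\lambda$ are therefore linearly independent over the algebraic closure of $\mathbb Q(y^*)$. Hence (i) holds coefficient by coefficient at $y^*$. By (N1) and (ii), it then holds for all $y$ and all $\Psi$. For the same reason, $f_\beta(w)=0$ implies that the output vanishes for all $y$.

Given $\beta'$ and $\Psi$, define $y_b=\exp(\beta'u_b(y,\Psi))$ in increasing order of $b$. This is possible because $u_b$ depends only on earlier coordinates of $y$. By (i), the value substituted for the $l$-th exponential is $\exp(\beta'u_l)$. So this evaluation computes $f_{\beta'}(w;\Psi)$, and the result is zero.

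It remains to obtain (i) and (ii).

*For $\beta=1$.* Let $B$ contain the indices $l$ for which $u_l$ is outside the rational span of its predecessors. This gives (i). The real numbers $u_b$ and the imaginary numbers $\mathrm i\vartheta_k$ are linearly independent over $\mathbb Q$, and all of them are algebraic over $\mathbb Q(y^*,\omega)$. Schanuel's conjecture gives (ii).

*For all but countably many $\beta$.* Regard the $u_l$ as analytic functions of $\beta$, and choose $B$ in the same way for these functions. Then (i) holds for every $\beta$. If $B$ is empty, so does (ii). Otherwise, the functions $\beta u_b$ are algebraic over $\mathbb C(\beta,y^*(\beta))$, and Theorem 2.1 shows that the functions $y_b^*(\beta)$ are algebraically independent over $\mathbb C$. Each nonzero polynomial over $\mathbb Q(\omega)$ thus vanishes at $y^*(\beta)$ for only countably many $\beta$. There are countably many such polynomials, programs, frequency lists and prompts. ∎

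### A.2 Proof of Lemma 3.3

We use induction on the registers. Instructions 1 and 2 are immediate. The coefficients of a logistic gate are polynomials in those of its argument. The coefficients of a normalization factor are polynomials in those of its arguments and in its own constant coefficient, which is again a normalization factor.

Each coefficient of $\exp(\beta s_{ij})$, or of $\exp(\beta s_{ij})v(j)$, is a finite sum of products $g(i)\psi_{ij}^\alpha h(j)$ with algebraic terms $g,h$. Summing such a product against $t_{ij}$ gives $g\cdot M_\alpha h$. The denominator of an attention output has constant coefficient $1$, so inverting it requires only sums and products. ∎

### A.3 Proof of Theorem 3.4

We first study running means alone, and then add the rotary part.

#### A.3.1 Systems of running means

Let $X$ be any nonempty set of letters. A *mean system* consists of functions $V_r:X\times\mathbb R^{r-1}\to\mathbb R$, for $1\le r\le m$, such that each $V_r(x,\cdot)$ is Nash and $1,V_1,\dots,V_m$ are linearly independent on $X\times\mathbb R^m$.

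Its *states* are the points $z=(n,\sigma)$ of $H=(0,\infty)\times\mathbb R^m$, and we put $\mu(z)=\sigma/n$. A letter acts by $U_x(n,\sigma)=(n+1,\sigma')$, where
$$
\sigma'_r=\sigma_r+V_r\Big(x,\frac{\sigma_1'}{n+1},\dots,\frac{\sigma'_{r-1}}{n+1}\Big).
$$
This is a Nash bijection from $H$ onto $\{n>1\}$, with inverse $(n,\sigma)\mapsto(n-1,\sigma-V(x,\sigma/n))$. The *orbit* of $z$ is the set of states reached from $z$ by words over $X$.

We need a formal version of $U_x^{-1}$. Fix $\mu^*\in\mathbb R^m$ and define the following fields.

- $\Omega$ is an algebraic closure of the field of meromorphic germs at $\mu^*$. The partial derivatives extend uniquely to $\Omega$ and commute.
- $k_r\subset\Omega$ is the algebraic closure of $\mathbb C(\mu_1,\dots,\mu_r)$. The germ $V_r(x)$ of $V_r(x,\cdot)$ lies in $k_{r-1}$.
- $\mathcal P$ is the algebraically closed field of Puiseux series in $1/n$ over $\Omega$. The *degree* of a series is its largest exponent of $n$. We put $\sigma_r=n\mu_r$.
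- $F_r\subset\mathcal P$ is the algebraic closure of $\mathbb C(n,\sigma_1,\dots,\sigma_r)$. Its elements have coefficients in $k_r$.

Let $\varphi_x$ be the substitution $n\mapsto n-1$, $\mu\mapsto\mu+(\mu-V(x))/(n-1)$, carried out by binomial and Taylor series. It is a $\mathbb C$-algebra endomorphism of $\mathcal P$, and
$$
\varphi_x\sigma_r=\sigma_r-V_r(x),\qquad\deg(\varphi_xy-y)\le\deg y-1.\tag{3}
$$
It maps $F_r$ into $F_r$. The image is algebraically closed and has the same finite transcendence degree, so it is all of $F_r$.

**Lemma A.1.** *If $B\in F_r$ and $B-\varphi_xB\in k_r[1/n]$ for every $x\in X$, then $B$ is affine, that is, $B=c+c_0n+\sum_{l\le r}c_l\sigma_l$ with complex coefficients.*

*Proof.* We will use repeatedly that an affine $B$ satisfies $B-\varphi_xB=c_0+\sum_lc_lV_l(x)$.

Let $F$ be algebraically closed of characteristic zero, and let $B$ be algebraic over $F(s)$. Call $\rho\in F$ *regular* for $B$ if the minimal polynomial of $B$ splits over $F[[s-\rho]]$. The other points form a finite set $\operatorname{Sing}B$. The elements regular at a given point form an $F$-algebra. If $\operatorname{Sing}B$ is empty, then $F(s,B)$ is unramified over the affine line. It then equals $F(s)$ by Riemann–Hurwitz, and so $B\in F[s]$.

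We use induction on $r$. For $r=0$, take $F=\mathbb C$, $s=n$ and $S=\operatorname{Sing}B$. The symmetric difference of $S$ and $S+1$ lies in $\{0\}$. If $S$ were nonempty, this difference would have at least two elements. So $B\in\mathbb C[n]$, and the hypothesis forces degree at most one.

For $r\ge1$, take $F=F_{r-1}$, $s=\sigma_r$, $S=\operatorname{Sing}B$ and $\Gamma_x=B-\varphi_xB$. Define a bijection of $F$ by $\pi_x\rho=\varphi_x\rho+V_r(x)$. Since $\varphi_x(s-\rho)=s-\pi_x\rho$, we have $\operatorname{Sing}\varphi_xB=\pi_xS$.

An element of $k_r$ is algebraic over $k_{r-1}(s/n)$. The poles of the coefficients of its minimal polynomial, and the zeros of the discriminant, satisfy $s/n\in k_{r-1}$. Therefore
$$
S\,\triangle\,\pi_xS\ \subseteq\ \operatorname{Sing}\Gamma_x\ \subseteq\ n\,k_{r-1}.\tag{4}
$$

*Step 1: $\pi_xS=S$.* Otherwise choose $\rho\in S\setminus\pi_xS$. Its forward orbit under $\pi_x$ leaves $S$, since an orbit inside the finite set $S$ would be periodic and would put $\rho$ in $\pi_xS$. Let $\rho'$ be the first point of the orbit outside $S$. Then $\rho'\in\pi_xS\setminus S$, and (4) gives $\rho,\rho'\in nk_{r-1}$. By (3), $\deg(\rho'-\rho)\le0$. Hence $\rho'=\rho$, a contradiction.

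*Step 2: $S$ is empty.* Otherwise the average $b\in F$ of its points is fixed by every $\pi_x$. This says that $b-\varphi_xb=V_r(x)$ for all $x$. By induction $b$ is affine, which contradicts linear independence.

*Step 3: degrees.* We now have $B=\sum_{l\le D}b_ls^l$ with $b_l\in F$, and we may assume $b_D\neq0$. So $\Gamma_x$ is a polynomial in $\mu_r=s/n$ whose coefficients are Puiseux series over $k_{r-1}$. It also lies in $k_r[1/n]$, and $\mu_r$ is transcendental over $k_{r-1}$. Comparing powers of $n$ shows that the coefficient of $s^l$ in $\Gamma_x$ lies in $n^{-l}k_{r-1}[1/n]$.

If $D\ge1$, the coefficient of $s^D$ is $b_D-\varphi_xb_D$. By induction $b_D$ is affine, so this coefficient lies in $k_{r-1}$. It also has negative degree, so it is zero for every $x$. Linear independence gives $b_D\in\mathbb C$.

If $D\ge2$, the coefficient of $s^{D-1}$ is
$$
b_{D-1}-\varphi_xb_{D-1}+Db_DV_r(x).
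$$
By the same reasoning $b_{D-1}$ is affine and this coefficient is zero for every $x$. That contradicts linear independence.

Thus $B=b_0+b_1s$ with $b_1\in\mathbb C$, and the induction hypothesis applies to $b_0$. ∎

**Lemma A.2.** *In a mean system, a Nash function on $H$ that vanishes on some orbit is zero.*

*Proof.* We use induction on $m$. The case $m=0$ follows from (N1).

Suppose that the claim fails for $m$. By (N1), some nonzero polynomial $P=\sum_{l\le D}a_l\sigma_m^l$ vanishes on the orbit, where the $a_l$ are Nash functions of $(n,\sigma_1,\dots,\sigma_{m-1})$. Take $D$ minimal. By induction, $D\ge1$.

The polynomial $a_D\,(P\circ U_x)-(a_D\circ U_x)\,P$ vanishes on the orbit and has smaller degree, so it is zero. Put $B=-a_{D-1}/(Da_D)$. The coefficient of $\sigma_m^{D-1}$ gives, for $n>1$ and every $x$,
$$
B-B\circ U_x^{-1}=V_m(x,\mu).\tag{5}
$$

We next expand $B$ at $n=\infty$. A Nash function $a(n,n\mu)$ satisfies a squarefree polynomial equation with coefficients in $\mathbb R[\tau,\mu]$, where $\tau=1/n$. Write the product of the leading coefficient and the discriminant as $\tau^k\Delta(\tau,\mu)$ with $\Delta(0,\cdot)\ne0$. Choose a real $\mu^*$ with $\Delta(0,\mu^*)\ne0$, for both $a_D$ and $a_{D-1}$.

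Over a small punctured disc in $\tau$ times a polydisc around $\mu^*$, the roots form a finite unramified cover and grow at most polynomially in $1/\tau$. They are therefore convergent Puiseux series in $\tau$ with coefficients holomorphic in $\mu$.

So $B$ defines an element of $F_{m-1}$ for the system $V_1,\dots,V_{m-1}$, and (5) becomes $B-\varphi_xB=V_m(x)$. By Lemma A.1, $B$ is affine. Then $V_m$ is a linear combination of $1,V_1,\dots,V_{m-1}$, a contradiction. ∎

**Lemma A.3.** *In a mean system, let $G_1,\dots,G_K:X\times\mathbb R^m\to\mathbb R$ be Nash in the second argument, and write $z_i=U_{x_i}z_{i-1}$. If $\sum_iG_i(x_i,\mu(z_i))$ has the same value for all $z_0,x_1,\dots,x_K$, then every $G_i$ is constant.*

*Proof.* We may assume that the common value is zero. Taking $z_0=(n,n\mu)$ and $n\to\infty$ gives $\sum_iG_i(x_i,\mu)=0$. So no $G_i$ depends on its letter, and the case $K=1$ follows.

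For $K>1$, put $P_i=G_1+\dots+G_i$, so that $P_K=0$. Define
$$
B(z_0;x_1\cdots x_{K-1})=\sum_{i<K}P_i(\mu(z_i)).
$$
Summation by parts turns the hypothesis into $B(z_0;x_1\cdots x_{K-1})=B(z_1;x_2\cdots x_K)$.

Fix $z_0$ and a word $y$ of length $K-1$. For every word $y'$ of that length, $B(\cdot\,;y')$ equals $B(z_0;y)$ on the orbit of the state reached from $z_0$ by $y$. By Lemma A.2 it has that value everywhere. Induction on $K$ shows that the $P_i$, and hence the $G_i$, are constant. ∎

#### A.3.2 A normal form

We construct *generators* $\gamma_r=M_{\alpha_r}V_r(x,\gamma_1,\dots,\gamma_{r-1})$, where $x$ is the token at the node and $V_r(x,\cdot)$ is Nash on $\mathbb R^{r-1}$. Every subterm of $g$ will equal, on all graphs, a function $G(x,\gamma)$ that is Nash in $\gamma$.

Begin with the *initial* generators $M_\alpha1$, one for each $\alpha\ne0$ that occurs in $g$. Then process the subterms in order. Only a subterm $M_\alpha G$ needs attention. If $G$ is a linear combination of $1$ and the existing $V_r$ with $\alpha_r=\alpha$, then $M_\alpha G$ is an affine function of the generators. Otherwise we add it as a new generator.

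For each $\alpha$, the function $1$ and the non-initial $V_r$ with $\alpha_r=\alpha$ are then linearly independent. We obtain $g=G(x,\gamma)$, and it suffices to prove that $G$ is identically zero.

Call a generator *lagged* if it is not initial and $\alpha_r\ne0$. Among the first $r$ generators, suppose that $A$ are lagged and $m$ are not, and put $\nu=p+A$. On a prompt, define at position $n$:

- the state $z(n)=(n,\sigma)$, where $\sigma/n$ lists the $m$ generators that are not lagged;
- the *input* $u(n)\in\mathbb R^\nu$, which lists $\psi_{n-1}$ and the $A$ lagged generators.

Then $z(n)=U_{(x_n,u(n))}z(n-1)$ for a mean system $\mathcal S_r$ with letters in $\Sigma\times\mathbb R^\nu$. Its increments are $\psi^\alpha$ for the initial generators and $V_l$ for the others. The required linear independence holds because the latter do not involve $\psi$. For a fixed token, the transition is jointly Nash in the state and the input.

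**Claim.** *Let $y\in\Sigma^+$, and let $\Phi$ be a nonzero Nash function on $H\times\mathbb R^{\nu|y|}$. Let $w_0$ be a prompt, and let $\Psi_0$ be the restriction of a lag function to a finite set containing $0$. There are $w\in w_0\Sigma^*$ and $\Psi$ extending $\Psi_0$ such that, on the prompt $wy$ and with $n=|w|$,*
$$
\Phi\big(z(n),u(n+1),\dots,u(n+|y|)\big)\ne0.
$$

The Claim for the full list of generators implies the theorem. Indeed, suppose $G(x,\cdot)\ne0$. Take $y=x$, and let $\Phi(z,u)$ be the value of $G$ after the transition $U_{(x,u)}$. Every vector of generator values arises from some $(z,u)$, so $\Phi\neq0$. The Claim gives $g(wx;\Psi)\ne0$, contrary to the hypothesis.

#### A.3.3 Proof of the Claim

We use induction on $r$. The induction hypothesis is needed only when $A>0$, so the argument also covers $r=0$. We first show:

$(*)$ *For every word $v'$ of length $K\geq1$ there is $w\in w_0\Sigma^*$ such that the last $K$ inputs on $wv'$, as functions of the values of $\Psi$ outside the domain of $\Psi_0$, have a Jacobian of rank at least $\nu K-A$ at some point.*

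*Step 1: choosing a prefix.* Let $l$ range over the lagged generators, and let $g_l(j)$ be the value of $V_l$ at position $j$. For $j\ge1$, $\xi\in\mathbb R^p$ and $c\le p$, consider the vector
$$
C(j,\xi,c)=\Big(\partial_c\xi^{\alpha_l}\cdot\big(g_l(j+i+1)-g_l(j+i)\big)\Big)_{l,\ 1\le i<K}\in\mathbb R^{A(K-1)}.
$$
We extend $w_0$ and $\Psi_0$ until they determine vectors $C(j,\xi_j,c_j)$, with distinct $j$, that span this space.

Suppose that a nonzero $(b_{l,i})$ is orthogonal to the vectors chosen so far. Put
$$
D_\alpha(j)=\sum_{l:\,\alpha_l=\alpha}\ \sum_ib_{l,i}\big(g_l(j+i+1)-g_l(j+i)\big).
$$
Choose $\alpha$ for which some of these coefficients are nonzero, and take the largest $i$ for which one is. The contribution of position $j+i+1$ is then $\sum_{l:\alpha_l=\alpha}b_{l,i}V_l$, which is not constant.

The $V_l$ involve only the first $r-1$ generators. By Lemma A.3 for $\mathcal S_{r-1}$, for some choice of $K$ tokens, $D_\alpha(j)$ is a nonzero Nash function of the state at $j$ and the next $K$ inputs. By the induction hypothesis, we can extend $w_0$ and $\Psi_0$ so that $D_\alpha(j)\ne0$ at a new position $j$. We include in the extensions everything that determines the positions up to $j+K$.

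The polynomial $\sum_\alpha D_\alpha(j)\xi^\alpha$ is not constant, so one of its partial derivatives is nonzero at some $\xi_j$. The corresponding vector is not orthogonal to $b$, and it enlarges the span. After finitely many rounds we have a spanning set.

*Step 2: proof of $(*)$.* Pad $w_0$ with copies of one token to a word $w$ of large length $n$. Extend $\Psi_0$ by setting $\psi_{n-j}=\xi_j$ for the chosen $j$, and $\Psi=0$ elsewhere.

We vary the coordinates of these $\psi_{n-j}$, called *probes*, and the coordinates of $\psi_n,\dots,\psi_{n+K-1}$. Since the frequencies are distinct, for large $n$ these belong to distinct arguments of $\Psi$, all outside the domain of $\Psi_0$.

The second group consists of $pK$ input coordinates. So it suffices to show that the differences
$$
(n+i+1)\,\gamma_l(n+i+1)-(n+i)\,\gamma_l(n+i),\qquad1\le i<K,\tag{6}
$$
have a Jacobian of rank $A(K-1)$ with respect to the probes.

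Every generator has the form $\gamma(i)=\frac1i\sum_{d<i}\psi_d^\alpha\,h(i-d)$, where $h$ is a Nash function of earlier generators and the token. For $\alpha\ne0$, only $O(1)$ lags $d$ contribute. Every lag that involves a probe is at least $\delta n$, for some fixed $\delta>0$. Induction on the generators therefore gives the following estimates, uniformly in $n$ and $i$:

- $\gamma(i)=O(1)$;
- $\gamma(i+1)-\gamma(i)=O(1/i)$;
- the derivative of $\gamma(i)$ with respect to a probe is $O(1/n)$.

Hence the derivative of $(n+i)\gamma_l(n+i)$ with respect to coordinate $c$ of $\psi_{n-j}$ is
$$
\partial_c\xi_j^{\alpha_l}\,g_l(j+i)+\sum_d\partial(\psi_d^{\alpha_l})\,g_l(n+i-d)+O(1/n).
$$
The sum is over the other lags that involve the same probe, namely the integers $d=(n-j)\theta_k/\theta_{k'}$, where $\theta_k$ is the frequency of the probe and $k'\neq k$.

For large $n$ only those with $\theta_{k'}>\theta_k$ occur. After decreasing $\delta$, they satisfy $\delta n\le d\le(1-\delta)n$. The positions $n+i-d$ then lie in the padding and are at least $\delta n$. There, consecutive values of $g_l$ differ by $O(1/n)$. So the sum contributes $O(1/n)$ to the derivative of (6).

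Thus the Jacobian of (6) converges to the matrix with columns $C(j,\xi_j,c)$, which has full row rank. This proves $(*)$.

*Step 3: a word that works from every state.* In this step the inputs are free variables. For a word $v$, a state $z$ and inputs $u\in\mathbb R^{\nu|v|}$, run $\mathcal S_r$ from $z$. Let $\Phi^v(z,u)$ be the sum, over the occurrences of $y$ in $v$, of $\Phi^2$ evaluated on the state before the occurrence and the inputs along it. Put
$$
Z_v=\{z\in H:\Phi^v(z,\cdot)\equiv0\}.
$$
By (N2), some $Z_v$ is minimal under inclusion.

Suppose that $z\in Z_v$. Choose inputs along $v$, and choose $u^*$ with $\Phi(\cdot,u^*)\ne0$. By Lemma A.2 we can continue along some word $v''$ to a state where $\Phi(\cdot,u^*)$ is nonzero. Then $Z_{vv''y}\subseteq Z_v\setminus\{z\}$, a contradiction. So $Z_v$ is empty.

*Step 4: counting dimensions.* Let $T=m+A+2$, $v'=v^T$ and $K=T|v|$. Let $W\subseteq H\times\mathbb R^{\nu K}$ be the semialgebraic set of initial states and inputs for which $\Phi^v$ vanishes on each of the $T$ blocks. Whatever the state at the start of a block, this confines the inputs of that block to a set of positive codimension. Therefore
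$$
\dim W\le1+m+\nu K-T<\nu K-A.
$$

Take $w$ from $(*)$. If the Claim were false, the state after $w$ and the next $K$ inputs would lie in $W$ for every $\Psi$ extending $\Psi_0$. The projection of $W$ to the inputs would then contain a manifold of dimension $\nu K-A$. This contradiction proves the Claim and Theorem 3.4. ∎

### A.4 Proof of Proposition 3.5

Let $f$ have $S$ registers, including all token indicators, and put $N_0=S(2S|\Sigma|+1)+1$.

**Lemma A.4.** *Fix $\beta$ and real weights. If $f$ vanishes on all graphs with $N_0$ nodes, then it vanishes on all graphs.*

*Proof.* The *depth* of a register is the nesting depth of attention in its definition. The *$\ell$-profile* of a node lists its registers of depth at most $\ell$.

We construct graphs $\mathcal G_\ell$ with at most $\ell(2S|\Sigma|+1)$ nodes. Call an $\ell$-profile *available* if it occurs at a node added to $\mathcal G_\ell$ to which no old node attends. We maintain the following property: an analytic function that vanishes on all available $\ell$-profiles vanishes on the $\ell$-profiles of all graphs. The empty graph serves as $\mathcal G_0$.

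For $\ell\geq1$, a *source* is a pair consisting of an $(\ell-1)$-profile and an edge vector. Given a token $x$ and a probability vector $t$ on a finite list $Y$ of sources, let $h(x,t)$ be the $\ell$-profile of a node that attends to them. It is analytic in $t$ near the closed simplex, and every $\ell$-profile has this form.

Let $\Gamma(h,y)$ list the number $1$ and, for each attention register of depth at most $\ell$, the numbers $\exp(\beta s)$ and $\exp(\beta s)v$. Here the queries come from $h$, and the keys, value and edge vector come from $y$. This vector has at most $2S+1$ coordinates. If $h=h(x,t)$ and $\sum_y\tilde t_y\Gamma(h,y)=\sum_yt_y\Gamma(h,y)$, then $h(x,\tilde t)=h$, by induction on the registers.

Start with $Y$ consisting of one source with an available profile. Let $\rho_x(Y)$ be the maximum over $t$ of the rank of the vectors $\Gamma(h(x,t),y)$, $y\in Y$.

Suppose that, for some $x$ and some maximizing $t$, these vectors do not span $\Gamma(h(x,t),y')$ for some source $y'$. Choose a linear form that vanishes on them but not on this vector. Its value is analytic in the profile of $y'$, so by induction that profile can be taken to be available. Add $y'$ to $Y$. This increases $\rho_x$ and decreases no other rank. The process ends with $|Y|\le2S|\Sigma|+1$. We obtain $\mathcal G_\ell$ by adding to $\mathcal G_{\ell-1}$ one node for each source in $Y$.

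Now let an analytic function $\Phi$ vanish on all available $\ell$-profiles. Fix $x$ and any finite list $Y'$ of sources. The maximizers form a relatively open set, so we can choose a maximizer $t_0$ with positive entries. Near $t_0$ the rank is constant, and for $h=h(x,t)$ we have
$$
\Gamma(h,y')=\sum_{y\in Y}\lambda_{y'y}(t)\,\Gamma(h,y),\qquad y'\in Y',
$$
with analytic coefficients. The first coordinate gives $\sum_y\lambda_{y'y}=1$.

The map $(t,t')\mapsto\big(t-\sum_{y'}t'_{y'}\lambda_{y'}(t),\,t'\big)$ is a local diffeomorphism at $(t_0,0)$ onto weight vectors of total mass one on $Y\cup Y'$. For small positive $t'$, its value is a probability vector with profile $h(x,t)$. So $\Phi\circ h$ vanishes on an open subset of the simplex on $Y\cup Y'$. By analyticity it vanishes on the whole simplex, including the face supported on $Y'$. This proves the property for $\ell$.

Finally, take $\ell=S$ and let $\Phi$ be the output coordinate. Available profiles occur in graphs with at most $N_0$ nodes, and smaller graphs can be padded with nodes that attend only to themselves. ∎

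**Bounding the order.** On a graph with $N_0$ nodes, list the following quantities in order of evaluation: $\beta$, the register values, the numbers $\exp(\beta s_{ij})$, and the reciprocals of the attention denominators. Their number $J$ is polynomial in the size of $f$.

We have $\beta'=1$. The derivative of each later quantity is a linear combination of derivatives of earlier ones, with coefficients of degree at most four in the listed quantities. For instance, a normalization factor $r$ satisfies $r'=-r^3\sum g_ig_i'$.

So the quantities follow a nonsingular polynomial vector field of degree at most $4J$, whose coefficients are polynomials in $t$ and $\psi$. By Theorem 2.2 with $d=J$, the output either vanishes identically in $\beta$ or has order at most $\kappa=(4J)^{5J}$ at $0$. With Lemma A.4, this proves the first assertion of the proposition.

**The algorithm.** Differentiating along the vector field expresses the first $\kappa$ derivatives of the output as polynomials in $t$, $\psi$ and the listed quantities. There are polynomially many variables, and the degrees and the bit lengths of the coefficients are at most exponential. These polynomials can thus be written out in exponential time.

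At $\beta=0$, the exponentials and the reciprocals equal $1$, and the logistic gates equal $1/2$. A normalization factor is specified by $r>0$ and $r^2(\varepsilon+\sum g_i^2)=1$. The token at a node is specified by $e_a^2=e_a$ and $\sum_ae_a=1$. The other registers, and the conditions on $t$, are given by polynomial constraints.

The statement that one of the derivatives of order at most $\kappa$ is nonzero is therefore an existential sentence with polynomially many variables, exponential degree and exponential length. Renegar's algorithm decides it in exponential time. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Take a deterministic counter machine that halts exactly when its first counter starts at some $y\in L$, the others starting at zero. We may assume that each non-halting state tests one counter and has one transition for each outcome. Each transition changes each counter by at most one.

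The tokens are $a$, $\#$ and the transitions. We regard $\#$ as a transition into the initial state. After $a^y\#$ and a correct partial run, of total length $n$, every counter value $c$ lies in $[0,n]$ and is a fixed linear combination of token counts. The count of $\#$ is one. So uniform attention computes $(c-\frac12)/n$.

Give $a$ and $\#$ the logit $0$. Give a transition $\tau$ that tests the counter $c$ the logit
$$
3\cdot[\tau\text{ starts in the state where the last token ends}]\ \pm\ \frac{c-\frac12}{n},
$$
with the plus sign for the outcome "nonzero". The correct next transition is the only token with logit above $3$. The final tokens are the transitions into the halting state. ∎

### B.2 Proof of Proposition 4.2

We first verify (2). For $j\ge2$, the relation $(j-1)\mu(j-1)=j\mu(j)-e(j)$ gives
$$
j\mu(j)^2-(j-1)\mu(j-1)^2=2e(j)\mu(j)-\mu(j)^2-\frac{(e(j)-\mu(j))^2}{j-1}.
$$
Summing, and using $\mu(1)=e(1)$, yields (2).

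It is undecidable whether an integer polynomial $P(y_1,\dots,y_D)$ has a zero in $\mathbb N^D$ (Matiyasevich, 1993). Let $P$ have degree $d$ and homogenization $P^h$. Use the tokens $a_0,\dots,a_D,\#$, and put $e=e_\#$ and $\mu=Me$. Consider a prompt of length $n$ with $k$ occurrences of $\#$.

Let $\eta$ be one quarter of the square of the left side of (2). Then $0\le\eta\le1/n$, and $\eta>0$ exactly when $0<k<n$. We use three more terms.

- $Q_1=M((1-e)\mu)$ is zero if the occurrences of $\#$ form a suffix. Otherwise it is at least $n^{-2}$.
- $Q_2=2(\mu^2-M(e\mu))$. If the occurrences form a suffix and $0<k<n$, then $nQ_2=2\sum_{l=1}^k\big(\frac kn-\frac l{n-k+l}\big)$. The summands are nonnegative, and the first is $\frac{(k-1)(n-k)}{n(n-k+1)}$. So $Q_2=0$ for $k=1$, and $Q_2\ge n^{-2}$ for $k\ge2$.
- $Q_3=P^h(\mu,Me_{a_1},\dots,Me_{a_D})$. For $k=1$ it equals $n^{-d}$ times the value of $P$ at the counts of $a_1,\dots,a_D$.

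Put $F=\eta^{\max(4,2d)}-Q_1^2-Q_2^2-Q_3^2$. If $F>0$, then $0<k<n$, and the bounds above force $Q_1$, $Q_2$ and $Q_3$ to vanish in turn. Thus $P$ has a zero. Conversely, a zero $y$ gives $F>0$ on $a_0a_1^{y_1}\cdots a_D^{y_D}\#$. So it is undecidable whether $F$ is positive on some prompt.

For the first assertion, compare the model with one logit $\max(0,F)$ and all others zero with the model whose logits are all zero. For the second, compare the logits $(0,F,-1,\dots,-1)$ and $(0,-1,\dots,-1)$, breaking ties in favor of the first token. In both cases the models differ exactly on the prompts where $F>0$. ∎
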